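\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{Split Federated Learning with Unreliable Sensing: Optimal Convergence Rate and Number of Client-Side Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split federated learning (SFL) over unmanned aerial vehicles (UAVs), the server-side model is shared in every round, whereas the client-side model is aggregated only $R$ times. The convergence theorem of Hou \emph{et al.} for this setting has an error floor caused by data heterogeneity. Like later SFL bounds, it also has a drift term of order $(G/R)^{2/3}$, where $G$ bounds the client-side gradients. We keep the communication pattern, change the update rule, and obtain a bound that has no floor and needs no bound on the gradients. Its main ingredient is an anchored update whose drift term is $(\lambda/R)^{2/3}$, where $\lambda$ measures heterogeneity in the client-side layers alone. We prove matching lower bounds for all linear-span schemes. For equal sensing probabilities they determine the minimax rate up to absolute constants, except that a factor remains in one $O(1/N)$ term, $N$ being the number of rounds, when sensing is unreliable. In particular, for unit smoothness and initial gap, a small squared gradient norm $\varepsilon$ takes $\Theta(1+\min\{\varepsilon^{-1},\lambda\varepsilon^{-3/2}\})$ aggregations. Unsplit federated learning needs $\Omega(\varepsilon^{-1})$ aggregations for every $\lambda$, and so does the standard SFL update, up to a logarithm.
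\end{abstract}

\begin{IEEEkeywords}
Split federated learning, unmanned aerial vehicle (UAV), non-convex optimization, communication complexity, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ow-altitude} services such as inspection and rescue rely on UAVs that sense, compute and communicate on one platform. Their data can train useful recognition models, but a UAV can rarely afford to train a whole deep network, as federated learning (FL) requires. Split federated learning (SFL) \cite{thapa} leaves the first layers on the UAVs and moves the others to an edge server.

The split creates two time scales. The server-side layers receive information from the UAVs in each of $N$ rounds. The client-side layers are aggregated once every $I$ rounds, hence $R=N/I$ times. Hou \emph{et al.} \cite{hou} studied this system when sensing can fail, under the name SFLSC3. Their Theorem~1 bounds the average squared gradient norm. The bound contains a heterogeneity term that does not decrease with $N$, and a drift term proportional to $I^2G^2$, where $G$ bounds the client-side gradients. This paper asks how much infrequent client-side aggregation must really cost.

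\subsection{Related Works}

Lin \emph{et al.} \cite{lin} related the convergence of SFL to the split point and the aggregation interval. Wei \emph{et al.} \cite{wei} extended that analysis to unstable participation, and Zhao \emph{et al.} \cite{zhao} to split points that vary over clients and time. These bounds have no floor, but they assume bounded gradients, and tuning the learning rate leaves a term of order $(G/R)^{2/3}$. Han \emph{et al.} \cite{han} obtained rates of the same order as those of FL. They left open whether SFL admits better ones and how the split point enters.

For unsplit non-convex problems, the bounds for local SGD \cite{koloskova}, SCAFFOLD \cite{scaffold} and minibatch SGD contain a term of order $1/R$. Patel \emph{et al.} \cite{patel} proved communication lower bounds under heterogeneity. For identical data, the better of a minibatch method and a single-machine method is optimal up to logarithms, in the convex case \cite{woodworth} and in the non-convex case \cite{tyurin24,fradin}. These lower bounds concern a model that is communicated as a whole, so they do not say what is gained by sharing one block in every round.

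Several of our tools are borrowed. Correcting a local gradient at a reference point is the idea of SVRG \cite{svrg}, DANE \cite{dane} and SCAFFOLD; here the reference point is stale in one block and current in the other. Averaging per-worker means once every worker has reported follows Malenia SGD \cite{tyurin23}. Lemma~\ref{lem:key} rests on Landau's classical inequality between a function and its first two derivatives. The lower bounds use a span model in the style of \cite{scaman}, a variant of the chain function of Carmon \emph{et al.} \cite{carmon}, and a smooth cutoff on the tail of the chain as in Arjevani \emph{et al.} \cite{arjevani}.

\subsection{Contributions}

\begin{itemize}
\item We give an anchored update for which $G$ in the drift term is replaced by the client-side heterogeneity $\lambda$. No term of order $1/R$ appears, and the server-side heterogeneity may be unbounded. Together with two standard minibatch rules, this gives a bound without a floor for arbitrary sensing probabilities (Theorem~\ref{thm:upper}).
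\item We prove lower bounds for all linear-span SFL schemes (Theorem~\ref{thm:lower}). They show that the exponent $2/3$ and the dependence on $I$, on both heterogeneity levels, on $G$ and on the noise are optimal.
\item We show that the update rule has to change, because the SFLSC3 update cannot improve on the order $1/R$ by more than a logarithm (Theorem~\ref{thm:plain}). We also obtain a polynomial separation between SFL and FL, and the order of the smallest training delay.
\end{itemize}

Section II describes the system and the new update. Section III states the convergence results, Section IV applies them to delay minimization, and Section V compares them with earlier bounds. Section VI concludes. All proofs are in the appendices.

\section{System Model}

An edge server and $M\ge2$ UAVs minimize $\cL=\frac1M\sum_{m=1}^M\cL_m$. We write the model as $w=(x,y)$, where $x$ holds the client-side layers $1,\dots,L_c$ and $y$ the server-side layers $L_c+1,\dots,L$. Subscripts $x$ and $y$ denote the two parts of a vector. Coordinates are chosen so that $w^0=0$.

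\subsection{Split Federated Learning Model}

We use the communication pattern of \cite{hou}. Training consists of $R$ cycles of $I$ rounds, and $N=RI$.

\subsubsection{Data sensing}
In each round UAV $m$ obtains a fresh batch of $b$ samples with probability $q_m>0$. The sensing outcomes are independent over UAVs and rounds, and independent of the data.

\subsubsection{Split propagation}
A UAV that succeeds uploads one batch of smashed data. The forward and backward passes produce a stochastic gradient $g=(g_x,g_y)$ of $\cL_m$. The UAV learns $g_x$ and the server learns $g_y$.

\subsubsection{Client-side aggregation}
Client-side parameters are uploaded and broadcast only at the end of a cycle.

In the \emph{SFLSC3 update}, each successful UAV subtracts $\eta g_x$ from its own copy of $x$, the server subtracts $\eta/M$ times the sum of the $g_y$, and an aggregation averages the copies. Its model $w^t$ after round $t$ consists of the average copy and $y$. As in \cite{hou}, the error of a scheme is
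\begin{equation}
\cE_N=\frac1N\sum_{t=1}^N\E\|\nabla\cL(w^{t-1})\|^2 .
\end{equation}

\subsection{Proposed Update Rules}

Define
\begin{equation}
\tau=\min\Big\{n\ge1:\sum_{m}(1-q_m)^n\le\tfrac12\Big\}\le\Big\lceil\frac{\ln(2M)}{\min_mq_m}\Big\rceil,
\qquad Q=\frac{M^2}{\sum_m q_m^{-1}} .
\end{equation}
Thus $\tau=1$ for reliable sensing, and $Q=Mq$ if all $q_m=q$.

A \emph{window} is a run of at least $\tau$ rounds in which each participating UAV evaluates gradients at one fixed point. It is \emph{complete} if each of these UAVs succeeds at least once. In that case $\hat g_m$ denotes the mean of the gradients of UAV $m$, and $\bar g=\frac1M\sum_m\hat g_m$. A step with an incomplete window leaves the model unchanged.

\subsubsection{Anchored mode}
This mode requires $I\ge2\tau$. Any UAV may be chosen as the leader, and we label it UAV~1. During a cycle, all UAVs keep the last broadcast model $\tilde x$, called the anchor. The leader also keeps a working copy $x$, which starts at $\tilde x$. The current model is $w=(x,y)$. A cycle has $K=\lfloor I/(2\tau)\rfloor$ steps, preceded by the leftover rounds, which are idle. Each step has three parts.
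\begin{enumerate}
\item[a)] In a window of $\tau$ rounds, all UAVs evaluate at $(\tilde x,y)$. This gives $\bar g$ and $\hat g_1$.
\item[b)] In a second window of $\tau$ rounds, the leader evaluates at $(x,y)$. This gives $\hat g_1'$.
\item[c)] The leader and the server update
\begin{equation}\label{eq:update}
x\leftarrow x-\eta\,\hat g'_{1,x},\qquad
y\leftarrow y-\eta\,(\hat g'_{1,y}+\bar g_y-\hat g_{1,y}).
\end{equation}
\end{enumerate}
At the aggregation, the leader's $x$ is broadcast and becomes the new anchor. The other UAVs need only forward passes and never upload parameters.

\subsubsection{Synchronous mode}
This is minibatch SGD. A step is one window of $I\lceil\tau/I\rceil$ rounds at the common model, followed by $w\leftarrow w-\eta\bar g$. The client-side part of the update is carried out by the aggregation that ends the window.

\subsubsection{Frozen mode}
The block $x$ is never changed. A step is one window of $\tau$ rounds at the common model, followed by $y\leftarrow y-\eta\bar g_y$.

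In the last two modes, leftover rounds are idle and are placed at the start of training.

\subsection{Linear-Span Schemes}

A lower bound needs some restriction on the scheme, since otherwise $x$ could be encoded in the real numbers exchanged in every round. We keep subspaces $X_1,\dots,X_M$ of client-side vectors and a subspace $Y$ of server-side vectors, all initially $\{0\}$.

In each round of a \emph{span scheme}, UAV $m$ queries a point of $X_m\times Y$. If it succeeds, $g_x$ is adjoined to $X_m$ and $g_y$ to $Y$ at the end of the round. An aggregation replaces every $X_m$ by $\sum_{m'}X_{m'}$. The model $w^t$ may be any point of $(\sum_mX_m)\times Y$. Queries may be randomized and may depend on everything that any party has seen in earlier rounds.

The class contains the SFLSC3 update, the three modes above, momentum, control variates and importance weighting. It does not contain coordinate-wise nonlinear operations such as quantization.

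\section{Convergence Analysis}

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

\subsection{Basic Assumptions}

\textbf{Assumption 1.} \textit{Each $\nabla\cL_m$ is $\beta$-Lipschitz, and $\cL(0)-\inf\cL\le\Delta$.}

\textbf{Assumption 2.} \textit{Given the sensing outcomes and the earlier rounds, the gradients of a round are independent across UAVs, unbiased, and of variance at most $\nu^2=\frac1b\sum_{l=1}^L\sigma_l^2$.}

\textbf{Assumption 3.} \textit{There are $\Lambda_m,\lambda_m,G\in[0,\infty]$ such that, at every point and for every $m$,}
\begin{equation}
\|\nabla\cL_m-\nabla\cL\|\le\Lambda_m,\qquad
\|\nabla_x\cL_m-\nabla_x\cL\|\le\lambda_m,\qquad
\|\nabla_x\cL_m\|\le G .
\end{equation}

Infinite values are allowed, so Assumption~3 is no restriction. Under the assumptions of \cite{hou} it holds with $G^2=\sum_{l\le L_c}G_l^2$, where $G_l^2$ is their second-moment bound for layer $l$, and with some $\lambda_m\le\min\{\Lambda_m,2G\}$. The smallest valid $\lambda_m$ can only decrease when the split point moves towards the input.

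\subsection{Convergence Upper Bound}

We need three lemmas. The first handles sensing failures.

\begin{lemma}\label{lem:window}
A window of $n\ge\tau$ rounds is complete with probability at least $1/2$. Given the past and completeness, the errors $\hat g_m-\nabla\cL_m$ have mean zero, are uncorrelated, and have second moments at most $2\nu^2/(nq_m)$.
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

The mean direction of the update \eqref{eq:update} is therefore
\begin{equation}\label{eq:h}
h(x,y)=\nabla\cL_1(x,y)+\big(0,\ \nabla_y\cL(\tilde x,y)-\nabla_y\cL_1(\tilde x,y)\big).
\end{equation}
Smoothness alone bounds its squared bias by a quantity that is quadratic in $\|x-\tilde x\|$. The next bound is linear in this distance and vanishes with $\lambda_1$.

\begin{lemma}\label{lem:key}
For all $x,\tilde x,y$,
\begin{equation}
\|h(x,y)-\nabla\cL(x,y)\|^2\le\min\big\{4\Lambda_1^2,\ \lambda_1^2+8\beta\lambda_1\|x-\tilde x\|\big\}.
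\end{equation}
\end{lemma}
\begin{proof} Given in Appendix B. \end{proof}

\begin{lemma}\label{lem:anchor}
If $I\ge2\tau$ and $0<\eta=\tau\gamma\le1/(2\beta)$, the anchored mode satisfies
\begin{equation}\label{eq:anchor}
\cE_N\le\frac{64\Delta}{\gamma N}+8\beta\gamma\nu^2\Big(\frac1Q+\frac2{q_1}\Big)
+2\min\big\{4\Lambda_1^2,\ (1+4\beta\gamma I)^2\lambda_1^2\big\}.
\end{equation}
\end{lemma}
\begin{proof} Given in Appendix C. \end{proof}

The condition on the learning rate does not involve $I$, although no gradient bound is used. To state the main result, put
\begin{equation}
A=\frac{\beta\Delta I}{N}=\frac{\beta\Delta}{R},\qquad
S(u)=\sqrt{\frac{\beta\Delta\nu^2}{uN}},\qquad
H=\min\big\{\Lambda_1^2,\ (A\lambda_1)^{2/3}\big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 hold. For all $I$, $R$ and $q_1,\dots,q_M$, one of the three modes satisfies $\cE_N\le C\min\{\beta\Delta,U\}$, where
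\begin{equation}\label{eq:U}
U=\frac{\tau\beta\Delta}{N}+S(Q)+\min\big\{A,\ G^2,\ S(q_1)+H\big\}.
\end{equation}
The mode and the learning rate depend only on the parameters that appear in \eqref{eq:U}.
\end{theorem}
\begin{proof} Given in Appendix D. \end{proof}

\subsection{Lower Bounds}

From here on, $q_m=q$, $\Lambda_m=\Lambda$ and $\lambda_m=\lambda$ for all $m$. Equal sensing probabilities are also imposed in the design problem of \cite{hou}.

\begin{theorem}\label{thm:lower}
Fix any values of the parameters, and let $\ell$ be any one of
\begin{equation}
\ell_1=\min\{A,G^2,H\},\quad
\ell_2=\min\Big\{A,G^2,S(q),\frac{\nu^2}{q\tau}\Big\},\quad
\ell_3=\min\{\beta\Delta,S(Mq)\},\quad
\ell_4=\frac{\beta\Delta}N .
\end{equation}
There is a finite-dimensional instance that satisfies Assumptions 1--3 and has the following property. For every span scheme, with probability at least $1/2$, every point $w$ of $(\sum_mX_m)\times Y$ after $N$ rounds has $\|\nabla\cL(w)\|^2\ge c\ell$.
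\end{theorem}
\begin{proof} Given in Appendices E, F and G. \end{proof}

The subspaces only grow, so the theorem applies to every iterate. Let $\cE^*$ be the infimum over span schemes of the worst-case value of $\cE_N$.

\begin{corollary}\label{cor:minimax}
If $\tau=1$, or if $U\ge3\tau\beta\Delta/N$, then
\begin{equation}
\cE^*\asymp\min\{\beta\Delta,U\}.
\end{equation}
The second condition holds whenever $N\ge4\tau^2Mq\beta\Delta/\nu^2$. In all remaining cases the two sides agree within a factor $C\tau$.
\end{corollary}

An \emph{FL scheme} is a span scheme in which both blocks are shared only at aggregations.

\begin{corollary}\label{cor:agg}
Let $0<\varepsilon\le c_0\min\{\Lambda^2,G^2,\beta\Delta\}$, where $c_0$ is a small absolute constant, and let $I$ be free. The least number of aggregations with which a span scheme can guarantee $\cE_N\le\varepsilon$ is
\begin{equation}\label{eq:R}
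R^*\asymp1+\frac{\beta\Delta}{\varepsilon}\min\Big\{1,\frac{\lambda}{\sqrt\varepsilon}\Big\}.
\end{equation}
FL schemes need $R\gtrsim\beta\Delta/\varepsilon$ for every $\lambda\ge0$.
\end{corollary}
\begin{proof}[Proof of both corollaries] Given in Appendix I. \end{proof}

The next result shows that a sharper analysis of the SFLSC3 update could not give Theorem~\ref{thm:upper}. It covers all learning rates allowed in \cite{hou} and \cite{zhao}.

\begin{theorem}\label{thm:plain}
Let $M$ be even, $q=1$ and $0<\lambda<\infty$. For all $\beta,\Delta,I,R$ there is a noiseless two-dimensional instance with $\Lambda=\lambda$ and $G^2\le\beta\Delta$ on which the SFLSC3 update satisfies
\begin{equation}
\|\nabla\cL(w^t)\|^2\ge\frac{cA}{\ln(2+\beta\Delta/\lambda^2)}
\qquad\text{for all } 0<\eta\le1/\beta \text{ and } 0\le t\le N .
\end{equation}
\end{theorem}
\begin{proof} Given in Appendix H. \end{proof}

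\section{Problem Formulation and Solution}

Fix the UAV positions, the split point and the batch size. We use a simplified delay model in which every round takes time $t_r$ and every aggregation takes time $t_a$. The design problem is
\begin{equation}
\mathcal P:\quad\min_{\text{span scheme},\,I,\,R}\ Nt_r+Rt_a
\qquad\text{s.t.}\quad\cE_N\le\varepsilon\ \text{ on every instance}.
\end{equation}
Its constraint is the true worst-case error rather than an upper bound on it. With $K_\varepsilon=\beta\Delta/\varepsilon$, let
\begin{equation}
D_{\rm syn}=K_\varepsilon\Big(\tau+\frac{\nu^2}{Mq\varepsilon}\Big)t_r+K_\varepsilon t_a,\qquad
D_{\rm anc}=K_\varepsilon\Big(\tau+\frac{\nu^2}{q\varepsilon}\Big)t_r+\Big(1+\frac{K_\varepsilon\lambda}{\sqrt\varepsilon}\Big)t_a .
\end{equation}

\begin{corollary}\label{cor:delay}
Let $\varepsilon$ be as in Corollary~\ref{cor:agg}, and suppose that $\tau=1$ or $\varepsilon\le\nu^2/(Mq\tau)$. Then the value of $\mathcal P$ is of order $\min\{D_{\rm syn},D_{\rm anc}\}$.
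\end{corollary}
\begin{proof} Appendix I gives the proof and the choices of $I$ and $R$. \end{proof}

Up to constants, a designer thus has two options. The synchronous mode divides the noise by $M$ and uses $K_\varepsilon$ aggregations. The anchored mode gives up that speedup and multiplies the number of aggregations by $\lambda/\sqrt\varepsilon$.

\section{Comparisons and Discussions}

Take $q=1$ first. In Theorem~1 of \cite{hou} the weights $\varphi_m$ sum to at most one, so its right-hand side is at least
\begin{equation}
\frac{2\Delta}{\eta N}+\frac{2\beta\eta\nu^2}{M}+8M\beta^2\eta^2I^2G^2+2M\Lambda^2 .
\end{equation}
After tuning $\eta$, each upper bound in Table~\ref{tab} has the form $\beta\Delta/N+S(M)$ plus the listed term. Since $\min\{A,G^2\}\le(AG)^{2/3}$, our term is never larger in order than any of the others. The last column shows that it can be polynomially smaller than all of them at once.

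\begin{table}[h]
\centering
\caption{Cost of infrequent aggregation for $q=1$, $I\ge2$ and a fixed split point. The example has $\beta=\Delta=\nu=G=\Lambda=1$, $M=2$, $\lambda=1/R$ and $I=R^2$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Result & Additional term & Example\\ \hline
Hou \emph{et al.} \cite{hou} & at least $M^{1/3}(AG)^{2/3}+M\Lambda^2$ & $1$\\
Lin \emph{et al.} \cite{lin}, Zhao \emph{et al.} \cite{zhao} & $(AG)^{2/3}$ & $R^{-2/3}$\\
Minibatch SGD, SCAFFOLD \cite{scaffold} & $A$ & $R^{-1}$\\
Theorems \ref{thm:upper} and \ref{thm:lower} (tight) & $\min\{A,\,G^2,\,S(1)+\min\{\Lambda^2,(A\lambda)^{2/3}\}\}$ & $R^{-4/3}$\\ \hline
\end{tabular}
\end{table}

For $q<1$, the bound of \cite{hou} also contains a heterogeneity term proportional to $q^{2-M}$. In \eqref{eq:U}, sensing failures enter only through $\tau$, $Q$ and $q_1$, and unequal probabilities cause no bias.

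The results have the following limits.
\begin{itemize}
\item The term $(A\lambda)^{2/3}$ improves on $A$ only when $\lambda^2<A$. By \eqref{eq:R}, no span scheme saves more than a constant fraction of the aggregations when $\lambda^2\ge\varepsilon$.
\item The lower bounds concern span schemes, equal sensing probabilities and general smooth losses. They do not exclude gains from the structure of a particular network.
\item The instance for $\ell_2$ bounds the mean client-side gradient by $G$, as Assumption~3 requires, but not its second moment. All other instances satisfy both bounds.
\item We do not determine whether the factor $\tau$ in the first term of \eqref{eq:U} is necessary, and we report no experiments.
\end{itemize}

\section{Conclusion}

We bounded the error of SFL with unreliable sensing from above and from below. When aggregations are scarce, their optimal number is governed by the heterogeneity of the client-side layers and does not grow with the heterogeneity of the server-side layers. An anchored update attains this number, while the standard SFL update and unsplit FL do not.

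\section*{Appendix A: Proof of Lemma \ref{lem:window}}

The first claim follows from the union bound and the definition of $\tau$. Let $n_m\sim{\rm Bin}(n,q_m)$ count the successes of UAV $m$. Given positive counts, Assumption~2 shows that the errors have mean zero, are uncorrelated, and have second moments at most $\nu^2/n_m$. The counts are independent, so it remains to bound $\E[1/n_m\mid n_m\ge1]$. We have
\[
\E\frac{\mathbf 1\{n_m\ge1\}}{n_m}\le2\,\E\frac{\mathbf 1\{n_m\ge1\}}{n_m+1}
=\frac{2\Pr({\rm Bin}(n+1,q_m)\ge2)}{(n+1)q_m}\le\frac{2\Pr(n_m\ge1)}{nq_m}.
\]

\section*{Appendix B: Proof of Lemma \ref{lem:key}}

Let $D=\cL-\cL_1$. Fix $x$ and $\tilde x$, and put $E(y)=D(x,y)-D(\tilde x,y)$. Then
\[
\nabla\cL-h=\nabla D(x,y)-(0,\nabla_yD(\tilde x,y))=\big(\nabla_xD(x,y),\ \nabla E(y)\big).
\]
The middle expression has norm at most $2\Lambda_1$.

Since $\|\nabla_xD\|\le\lambda_1$ everywhere, $|E|\le\lambda_1\|x-\tilde x\|$ on the whole server-side space. Also, $\nabla E$ is $4\beta$-Lipschitz. With $u=\nabla E(y)$, the quadratic upper and lower bounds for $E$ at $y$ give
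\[
2\lambda_1\|x-\tilde x\|\ \ge\ E\Big(y+\frac u{4\beta}\Big)-E\Big(y-\frac u{4\beta}\Big)\ \ge\ \frac{\|u\|^2}{4\beta}.
\]
Hence $\|u\|^2\le8\beta\lambda_1\|x-\tilde x\|$. Adding $\|\nabla_xD\|^2\le\lambda_1^2$ finishes the proof.

\section*{Appendix C: Proof of Lemma \ref{lem:anchor}}

We first derive an inequality for all three modes. Let a step take $n\le N$ rounds, and let $w_0,\dots,w_{T-1}$ be the models at the start of the steps. Then $Tn\le N\le2Tn$, and each $w_i$ is the current model for at most $2n$ rounds. Therefore $\cE_N\le\frac2T\sum_i\E\|\nabla\cL(w_i)\|^2$.

Write $w_{i+1}=w_i-\eta\iota_id_i$, where $\iota_i$ indicates that the windows of step $i$ are complete and $d_i$ is the update direction. By Lemma~\ref{lem:window}, $\iota_i$ is independent of the past and has a fixed mean $\bar\iota\ge1/4$. Given the past and $\iota_i=1$, let $d_i$ have mean $h_i$ and variance at most $s^2$. For $\eta\le1/(2\beta)$, smoothness and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give
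\[
\E\cL(w_{i+1})\le\E\cL(w_i)-\frac{\bar\iota\eta}2\,\E\Big[\|\nabla\cL(w_i)\|^2+\tfrac12\|h_i\|^2-\|h_i-\nabla\cL(w_i)\|^2-\beta\eta s^2\Big].
\]
Let $\bar h^2$ and $\bar e^2$ be the averages over $i$ of $\E\|h_i\|^2$ and $\E\|h_i-\nabla\cL(w_i)\|^2$. Both are finite, because the gradients are Lipschitz and the noise has finite variance. Summing over $i$ yields
\begin{equation}\label{eq:master}
\tfrac12\cE_N+\tfrac12\bar h^2\le\frac{16n\Delta}{\eta N}+\beta\eta s^2+\bar e^2 .
\end{equation}

In the anchored mode, $n=2\tau$ and $h_i$ is given by \eqref{eq:h}. Since $\bar g-\hat g_1=\frac1M\sum_{m\ne1}\hat g_m-(1-\frac1M)\hat g_1$, Lemma~\ref{lem:window} allows
\[
s^2=\frac{2\nu^2}{\tau}\Big(\frac1Q+\frac2{q_1}\Big).
\]
Lemma~\ref{lem:key} gives $\bar e^2\le4\Lambda_1^2$, which proves the first alternative in \eqref{eq:anchor}.

For the second, note that $x_i-\tilde x$ is the sum of the earlier client-side updates in the cycle of step $i$. The vectors $\iota_j(d_j-h_j)$ are martingale differences, so
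\[
\E\|x_i-\tilde x\|\le\eta\sum_{j\text{ in the cycle of }i}\E\|h_j\|+\eta\sqrt K\,s .
\]
The average over $i$ is at most $\eta K\bar h+\eta\sqrt Ks$. Put $\kappa=\beta\eta K$. Lemma~\ref{lem:key} and Young's inequality give
\[
\bar e^2\le\lambda_1^2+8\lambda_1\kappa\bar h+8\lambda_1\sqrt{\kappa\beta\eta}\,s
\le\tfrac12\bar h^2+\beta\eta s^2+(1+16\kappa+32\kappa^2)\lambda_1^2 .
\]
The term $\frac12\bar h^2$ cancels in \eqref{eq:master}. Finally, $1+16\kappa+32\kappa^2\le(1+8\kappa)^2$ and $\kappa\le\beta\gamma I/2$, which proves \eqref{eq:anchor}.

\section*{Appendix D: Proof of Theorem \ref{thm:upper}}

The choice $\eta=0$ gives $\cE_N=\|\nabla\cL(0)\|^2\le2\beta\Delta$.

In the synchronous and frozen modes, $s^2=2\nu^2/(nQ)$. The former has $\bar e=0$ and $n\le I+\tau$. The latter has $\bar e\le G$ and $n=\tau$. Taking $\eta=\min\{1/(2\beta),\,n\sqrt{\Delta Q/(\beta\nu^2N)}\}$ in \eqref{eq:master} gives
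\[
\cE_N\lesssim n\beta\Delta/N+S(Q)+\bar e^2 .
\]
If $n>N$, the choice $\eta=0$ gives the same bound. This proves the alternatives $A$ and $G^2$ in \eqref{eq:U}. It also settles the cases $I<2\tau$ and $H\ge A$.

Now let $I\ge2\tau$ and $H<A$, and use the anchored mode. Put
\[
V=\nu^2\Big(\frac1Q+\frac2{q_1}\Big),\qquad
\gamma_0=\min\Big\{\frac1{2\beta\tau},\sqrt{\frac{\Delta}{\beta VN}}\Big\},\qquad
\gamma_1=\Big(\frac{\Delta}{\beta^2I^2\lambda_1^2N}\Big)^{1/3}.
\]
If $H=\Lambda_1^2$, take $\gamma=\gamma_0$ in \eqref{eq:anchor}. Otherwise $H=(A\lambda_1)^{2/3}<A$, so $\lambda_1^2<A$ and hence $\lambda_1^2\le H$. In this case take $\gamma=\min\{\gamma_0,\gamma_1\}$, and use $\Delta/(\gamma_1N)=H$ and $\beta^2\gamma^2I^2\lambda_1^2\le H$. In both cases
\[
\cE_N\lesssim\tau\beta\Delta/N+S(Q)+S(q_1)+H .
\]

\section*{Appendix E: A Chain with Locked Links}

The instances for Theorem~\ref{thm:lower} are chains in server-side coordinates $p_1,\dots,p_T$. A small correction cancels the derivative in the next coordinate unless the client-side query lies in a suitable set.

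Fix three $C^\infty$ functions on $\mathbb R$:
\begin{itemize}
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$;
\item $\phi$ is nondecreasing, $0\le\phi\le4$, $\phi'=1$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$;
\item $0\le\chi\le1$, $\chi=1$ on $(-\infty,\frac1{32}]$, and $\chi=0$ on $[\frac1{16},\infty)$.
\end{itemize}
The variable consists of links $w_j=(x_j,y_j)$, $1\le j\le T$, and $p_j$ is the first coordinate of $y_j$. Set $p_0=1$. For a smooth function $k$ of one link, define
\begin{align*}
F(p)&=\sum_{j=1}^T\big[\psi(-p_{j-1})\phi(-p_j)-\psi(p_{j-1})\phi(p_j)\big],\\
\Theta_j(p)&=\psi(|p_{j-1}|)\,\chi\Big(\sum_{i\ge j}p_i^2\Big),\qquad
f[k]=F(p)+\sum_{j=1}^T\Theta_j(p)\,k(w_j).
\end{align*}
The gradient and Hessian of $\Theta_j$ have norm at most an absolute constant $C_0\ge1$. Put $\delta=1/(4C_0)$. Let $e_p$ be the unit vector of the $p$-coordinate of a link, and let $\|\cdot\|_\infty$ denote the supremum of the Euclidean or operator norm.

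\begin{lemma}\label{lem:chain}
Let $|k|,|k'|\le\delta$.
\begin{enumerate}
\item[(i)] We have $|f[k]|\le5T$ and
\begin{align*}
\|\nabla(f[k]-F)\|&\le C(1+\|\nabla k\|_\infty),&
\|\nabla^2f[k]\|&\le C(1+\|\nabla k\|_\infty+\|\nabla^2k\|_\infty),\\
\|\nabla_xf[k]\|&\le\|\nabla_xk\|_\infty,&
\|\nabla_x(f[k]-f[k'])\|&\le\|\nabla_x(k-k')\|_\infty .
\end{align*}
\item[(ii)] If $p_j=\dots=p_T=0$, then $\nabla f[k]$ vanishes in the links after $j$. In link $j$ it equals $\psi(|p_{j-1}|)(\nabla k(w_j)-e_p)$.
\item[(iii)] Suppose that at every point of a link there is a vector $d$ with $\langle d,e_p\rangle=1$, $\|d\|\le2$ and $\langle d,\nabla k\rangle\le\frac12$. Then $\|\nabla f[k]\|\ge\frac18$ wherever $p_T=0$.
\end{enumerate}
Part (i) remains true if $k$ also depends on a client-side block shared by all links.
\end{lemma}

\begin{proof}
(i) On the support of $\Theta_j$ we have $|p_{j-1}|\ge\frac12$, and $|p_i|\le\frac14$ for $i\ge j$. These closed sets are pairwise disjoint. So near any point at most one term $\Theta_jk$ is nonzero. Moreover $|F|\le4T$, the Hessian of $F$ is tridiagonal with bounded entries, and $F$ and $\Theta_j$ do not depend on $x$. The product rule gives all the bounds, with or without a shared block.

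(ii) For $|p_i|\le1$,
\begin{equation}\label{eq:dF}
-\partial_iF=\psi(|p_{i-1}|)+\mathbf 1\{i<T\}\big[\psi'(p_i)\phi(p_{i+1})+\psi'(-p_i)\phi(-p_{i+1})\big].
\end{equation}
The bracket is nonnegative and vanishes at $p_i=0$. Hence $\partial_jF=-\psi(|p_{j-1}|)$, and $\partial_iF=0$ for $i>j$. For $i>j$, $\Theta_i$ vanishes near the point. For $i\le j$, $\Theta_i$ depends on $p_j,\dots,p_T$ only through their squares, so its derivatives in these coordinates vanish. Finally, $\Theta_j=\psi(|p_{j-1}|)$ at the point.

(iii) Since $p_0=1$ and $p_T=0$, some $j$ has $|p_{j-1}|\ge1>|p_j|$. By \eqref{eq:dF}, the derivative of $f[k]$ along $d$ in link $j$ is
\[
\partial_jF+\Theta_j\langle d,\nabla k(w_j)\rangle+\sum_ik(w_i)\,\partial_j\Theta_i\le-1+\tfrac12+C_0\delta=-\tfrac14 .\qedhere
\]
\end{proof}

\emph{Scaling.} Suppose that functions $f_m$ have $B$-Lipschitz gradients and that their average has initial gap at most $10T$. For $\mu>0$, set
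\begin{equation}\label{eq:scale}
\cL_m(w)=\frac{B\mu^2}{\beta}f_m\Big(\frac{\beta w}{B\mu}\Big).
\end{equation}
This multiplies gradients by $\mu$ and preserves subspaces. Assumption~1 holds if $10TB\mu^2\le\beta\Delta$.

Finally, put $\delta_1=\delta/4$. Fix an odd $C^\infty$ function $\rho$ with $0\le\rho'\le1$, $\rho'=1$ on $[-\delta_1,\delta_1]$, and $\rho'=0$ outside $[-2\delta_1,2\delta_1]$. Then $|\rho|\le\delta/2$.

\section*{Appendix F: Proof of Theorem \ref{thm:lower} for $\ell_1$}

Two groups of UAVs will see client-side directions that differ by an angle of order $\theta$. Each group finds the next link locked along its own direction.

\emph{Construction.} Fix an odd $C^\infty$ function $\varsigma$ with $|\varsigma|\le1$ and $\varsigma=1$ on $[\delta_1,\infty)$. Put $\kappa=1-\rho'$. Then $\kappa$ is even and $\kappa\varsigma^2=\kappa$. A link has client-side coordinates $(a,u)$ and server-side coordinates $(p,v)$. Let $0<\theta\le\theta_0$, where $\theta_0\le\delta/4$ is a small absolute constant. Define
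\[
s=\varsigma(u/\theta),\qquad\omega=s\sin(p/\theta)-v/\theta,\qquad
a_\pm=a\pm\frac{\theta}{1+\theta^2}\sin(u\mp\theta a),
\]
\begin{equation}\label{eq:k}
k_\pm=\rho(p-a_\pm)+\theta\,\kappa(p-a)\big[s\sin\omega\pm\varsigma(a)\sin(v/\theta)\big].
\end{equation}
Take $T=R$. Give $f[k_+]$ to $\lceil M/2\rceil$ UAVs and $f[k_-]$ to the others, with exact gradients. The average loss is $f[\bar k]$, where $\bar k$ is the corresponding average of $k_+$ and $k_-$.

\emph{Regularity.} The bracket in \eqref{eq:k} is at most $2$ in absolute value. Its gradient is $O(1/\theta)$ and its Hessian is $O(1/\theta^2)$. Hence $|k_\pm|\le\delta$, $\|\nabla k_\pm\|\le C$ and $\|\nabla^2k_\pm\|\le C/\theta$. Write $k_\pm=k_0\pm k_1+r_\pm$, where
\begin{gather*}
k_0=\rho(p-a)+\theta\kappa(p-a)\,s\sin\omega,\qquad
k_1=\theta\kappa(p-a)\,\varsigma(a)\sin(v/\theta),\\
r_\pm=\rho(p-a_\pm)-\rho(p-a).
\end{gather*}
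Both $a_\pm-a$ and its gradient are $O(\theta)$, so $\|\nabla r_\pm\|\le C\theta$. Also $\|\nabla_xk_1\|\le C\theta$. By Lemma~\ref{lem:chain}(i), the losses have $(C/\theta)$-Lipschitz gradients. Their client-side gradients and their total heterogeneity are at most $C$, and their client-side heterogeneity is at most $C\theta$.

\emph{The gradient is large.} In the coordinates $(a,u,p,v)$, let $d=(1,0,1,s\cos(p/\theta))$. The derivatives of $p-a$, $s$ and $\omega$ along $d$ all vanish. Hence $\langle d,\nabla k_0\rangle=0$, and $|\langle d,\nabla k_1\rangle|\le1+C\theta$. The coefficient of $k_1$ in $\bar k$ is $0$ for even $M$, and $1/M\le1/3$ for odd $M$. So $\langle d,\nabla\bar k\rangle\le\frac13+C\theta\le\frac12$ when $\theta_0$ is small. By Lemma~\ref{lem:chain}(iii), $\|\nabla f[\bar k]\|\ge\frac18$ wherever $p_T=0$.

\emph{One link per cycle.} Let $\mathcal D_\pm$ be the line spanned by $(1,\pm\theta)$ in the $(a,u)$-plane. At a point $(a,\pm\theta a,0,0)$ we have $a_\pm=a$, $s=\pm\varsigma(a)$ and $\omega=0$. The bracket in \eqref{eq:k} vanishes identically on $\{p=v=0\}$. At such a point, therefore,
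\begin{equation}\label{eq:locked}
\nabla_xk_\pm=-\frac{\rho'(a)}{1+\theta^2}(1,\pm\theta),\qquad
\partial_pk_\pm=\rho'(a)+\kappa(a)s^2=1,\qquad
\partial_vk_\pm=\kappa(a)\big(-s\pm\varsigma(a)\big)=0 .
\end{equation}

We claim that the following holds throughout cycle $j$, up to its aggregation. The space $Y$ vanishes in links $j,\dots,T$. The space $X_m$ vanishes in the links after $j$, and its component in link $j$ lies in the line $\mathcal D_\pm$ of the group of UAV $m$.

This is true at the start of cycle~1. By Lemma~\ref{lem:chain}(ii) and \eqref{eq:locked}, every gradient computed in cycle $j$ preserves it. After the aggregation, all spaces still vanish in the links after $j$, so the claim holds at the start of cycle $j+1$. Consequently $p_T=0$ on $Y$ after all $R=T$ cycles, whatever the sensing outcomes.

\emph{Choice of scale.} We may assume $\ell_1>0$. Apply \eqref{eq:scale} with $B=C/\theta$, $\mu^2=c\ell_1$ and $\theta=\min\{\theta_0,\lambda/(C\mu)\}$. For small $c$ we have $C\mu\le\min\{G,\Lambda\}$ and $C\mu\theta\le\lambda$, which is Assumption~3. Moreover,
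\[
\frac{10TB\mu^2}{\beta\Delta}\lesssim\frac{\mu^2}{A\theta}\lesssim\max\Big\{\frac{\mu^2}{A},\frac{\mu^3}{A\lambda}\Big\}\le\max\{c,c^{3/2}\},
\]
so Assumption~1 holds for small $c$. Every reachable point has $\|\nabla\cL\|^2\ge\mu^2/64$.

\section*{Appendix G: Proof of Theorem \ref{thm:lower} for $\ell_2$, $\ell_3$ and $\ell_4$}

\emph{Construction.} All UAVs have the same loss. A link is a pair $(a,p)$, with $a$ on the client side. There is one more client-side block $z$, of dimension $4(MN)^2$. Let
\[
k_z(a,p)=\chi(\|z\|^2)\rho(p-a)+\big(1-\chi(\|z\|^2)\big)\rho(p),\qquad
f=f[k_z]+C_1\sqrt{1+\|z\|^2}.
\]
If $\|z\|^2\le\frac1{32}$, then $k_z=\rho(p-a)$, and Lemma~\ref{lem:chain}(iii) applies with $d=(1,1)$. Otherwise the radial derivative of $f$ in $z$ is at least $C_1/\sqrt{33}-\|\nabla_zk_z\|_\infty\ge1$, for a suitable absolute constant $C_1$. So $\|\nabla f\|\ge\frac18$ wherever $p_T=0$.

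By Lemma~\ref{lem:chain}(i), $\nabla f$ is $C$-Lipschitz, the initial gap is at most $10T$, and $\|\nabla_xf\|\le C_2$ for an absolute constant $C_2$. Note also that $\nabla_zf$ is a multiple of $z$.

A stochastic gradient is $\nabla f+(\nu/\mu)\xi$, where $\xi$ is a uniformly random signed coordinate vector of the block $z$. After the scaling \eqref{eq:scale} its variance is $\nu^2$. Let $\mathcal B$ be the event that all the noise vectors, of which there are at most $MN$, are pairwise orthogonal. The union bound gives $\Pr(\mathcal B)\ge7/8$.

\emph{Stays.} The \emph{frontier} is the least $j\le T+1$ such that $p_j,\dots,p_T$ vanish on $Y$. The \emph{stay at $j$} is the set of rounds that begin with frontier $j$. It is \emph{finished} if the frontier moves past $j$ within the $N$ rounds. It suffices to show that fewer than $T$ stays are finished.

By Lemma~\ref{lem:chain}(ii), the frontier advances by at most one per round, and $a_j$ vanishes on every $X_m$ when the stay at $j$ begins. The stay can end only through a query with $\partial_pk_z(a_j,0)\ne1$. Such a query satisfies
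\begin{equation}\label{eq:open}
|a_j|>\delta_1\quad\text{and}\quad\|z\|<\tfrac14 .
\end{equation}
For $\nu>0$, put $n_1=\delta_1^2\nu^2/(C_2^2\mu^2)$. We claim that, on $\mathcal B$:
\begin{enumerate}
\item[(P1)] a finished stay contains more than $n_1$ sensing successes in total;
\item[(P2)] a finished stay without an aggregation contains more than $n_1$ successes of a single UAV.
\end{enumerate}

Let $W$ be the projection onto the coordinates $(a_j,z)$ of $\sum_mX_m$ for (P1), and of one $X_m$ for (P2). Let $e$ be the unit vector of $a_j$, and let $\Pi$ be the squared norm of the orthogonal projection of $e$ onto $W$. At the start of the stay, $\Pi=0$. If $W$ contains a vector satisfying \eqref{eq:open}, then $\Pi\ge a_j^2/(a_j^2+\|z\|^2)>\delta_1^2$.

During the stay, $W$ grows only by adjoining projected gradients $g_0+(\nu/\mu)\xi$ with $\|g_0\|\le C_2$. We adjoin them one at a time. By induction, the $z$-part of every query lies in the span of earlier noise vectors, and so does the $z$-part of $g_0$. On $\mathcal B$, the vector $\xi$ is thus orthogonal to $W$, $g_0$ and $e$.

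The component of the new gradient orthogonal to $W$ is then $g_0^\perp+(\nu/\mu)\xi$, where $g_0^\perp$ is the component of $g_0$ orthogonal to $W$. Its norm is at least $\nu/\mu$, and its inner product with $e$ is at most $C_2$ in absolute value. So each success raises $\Pi$ by at most $C_2^2\mu^2/\nu^2$. This proves (P1) and (P2).

\emph{The bound $\ell_2$.} Assume $\ell_2>0$ and take $\mu^2=c\ell_2$. For small $c$ we have $C_2\mu\le G$ and $n_1\ge6q\tau$. Let $n=\lfloor n_1/(8q)\rfloor$, and extend the sensing outcomes beyond round $N$. Call a stay \emph{fast} if some UAV has more than $n_1$ successes in the $n$ rounds that start with the first round of the stay.

If $q\ge1/8$, then $n\le n_1$ and no stay is fast. If $q<1/8$, then $Me^{-2q\tau}\le M(1-q)^\tau\le\frac12$, so $n_1\ge3\ln(2M)\ge\ln(8M)$. The start of a stay is determined by earlier rounds. By the Chernoff and union bounds, its conditional probability of being fast is at most
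\[
M\Big(\frac{enq}{n_1}\Big)^{n_1}\le M\Big(\frac e8\Big)^{n_1}\le Me^{-n_1}\le\frac18 .
\]
By Markov's inequality, with probability at least $3/4$, at most $T/2$ of the stays at $1,\dots,T$ are fast.

At most $R$ stays contain an aggregation. By (P2), a finished stay that is not fast and contains no aggregation lasts at least $n+1>n_1/(8q)$ rounds. With probability at least $5/8$, the number of finished stays is therefore at most $T/2+R+8qN/n_1$. This is less than $T$ for $T=\lfloor2R+16qN/n_1\rfloor+1$. Finally,
\[
\frac{T\mu^2}{\beta\Delta}\lesssim\frac{\mu^2}{A}+\frac{\mu^4}{S(q)^2},
\]
so Assumption~1 holds for small $c$.

\emph{The bounds $\ell_3$ and $\ell_4$.} Move all variables of $f$ to the server side, and let $x$ be a dummy coordinate. Assumption~3 then holds with all constants equal to zero. The frontier still advances by at most one per round, and (P1) still holds, with $W$ now a projection of $Y$.

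For $\ell_4$, take exact gradients, $T=N+1$ and $\mu^2=c\ell_4$.

For $\ell_3>0$, take $\mu^2=c\ell_3$ and $T=\lfloor4MqN/n_1\rfloor+1$. With probability at least $5/8$, the event $\mathcal B$ holds and there are at most $4MqN$ successes. By (P1), fewer than $T$ stays are then finished. Assumption~1 holds for small $c$, because $T\mu^2/(\beta\Delta)\lesssim\mu^2/(\beta\Delta)+\mu^4/S(Mq)^2$.

\section*{Appendix H: Proof of Theorem \ref{thm:plain}}

Put
\[
\mu^2=\frac{\beta\Delta}{20},\qquad\zeta=\min\Big\{\frac1{10},\frac\lambda\mu\Big\},\qquad
\Gamma=\ln\frac1\zeta,\qquad\theta^2=\frac1{80R\Gamma}.
\]
For scalars $x,y$ and $r=\theta y$, give each of the two functions
\[
f_\pm(x,y)=\tfrac12r^2+(2+\sin r)\cos x\mp\zeta x
\]
to half of the UAVs. Their gradients are $4$-Lipschitz, and their average has initial gap at most $5$. Apply \eqref{eq:scale} with $B=4$. The gap becomes at most $\Delta$, the heterogeneity becomes $\mu\zeta\le\lambda$, and $G^2\le(3.1\mu)^2\le\beta\Delta$.

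In the unscaled variables the learning rate is $h=\beta\eta/4\le1/4$. By symmetry, the two groups hold copies $x$ and $-x$. The average copy is always $0$, and every cycle starts at $x=0$. With $\kappa=h\theta^2$, one round is
\[
x\leftarrow x+h\big((2+\sin r)\sin x+\zeta\big),\qquad
r\leftarrow r-\kappa(r+\cos r\cos x).
\]
The first map is nondecreasing in $x$, and the second is nondecreasing in $r$.

\emph{The copies separate.} The increment of $x$ is positive at $0$ and at $2\pi/3$, and negative at $4\pi/3$. So both $[0,4\pi/3]$ and $[2\pi/3,4\pi/3]$ are invariant. On $[0,2\pi/3]$ we have $\sin x\ge x/3$, so there $x+3\zeta$ grows by a factor of at least $1+h/3\ge e^{h/4}$ per round.

Let $t_0=\lceil4\Gamma/h\rceil\le5\Gamma/h$. Since $3\zeta e^{\Gamma}=3>2\pi/3+3\zeta$, we have $\cos x\le-\frac12$ after the first $t_0$ rounds of a cycle and until its end. Note that $\kappa t_0\le1/(16R)$.

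\emph{The server makes little progress.} Let $r^-=\max\{-r,0\}$. Every round increases $r^-$ by at most $\kappa$. If $I\le4t_0$, then $r^-\le\kappa N\le\frac14$ throughout.

Suppose that $I>4t_0$, and consider a round with $\cos x\le-\frac12$. If $-\frac14\le r\le0$, it increases $r$ by at least $\frac\kappa2\cos\frac14\ge\kappa/3$. If $r\ge0$, it keeps $r\ge0$, by monotonicity. So in a cycle that starts with $r^-=0$, the value of $r^-$ rises to at most $\kappa t_0\le\frac1{16}$ and returns to $0$ within $3t_0$ further rounds. By induction over the cycles, $r\ge-\frac14$ throughout in this case too.

At the averaged model $(0,y)$, the derivative of the average loss in $y$ is $\theta(r+\cos r)$. This is at least $\theta/2$, because $r+\cos r$ is nondecreasing. Hence
\[
\|\nabla\cL(w^t)\|^2\ge\frac{\mu^2\theta^2}{4}=\frac{A}{6400\,\Gamma},
\]
and $\Gamma\le C\ln(2+\beta\Delta/\lambda^2)$.

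\section*{Appendix I: Proofs of the Corollaries}

\emph{Corollary \ref{cor:minimax}.} The upper bound is Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} gives $\cE^*\gtrsim\max_i\ell_i$. Put $P=\tau\beta\Delta/N$, so that $S(q)^2=P\nu^2/(q\tau)$. If $S(q)\ge P$, then $S(q)\le\nu^2/(q\tau)$. Hence $\min\{A,G^2,S(q)\}\le\ell_2+P$ in every case, and
\[
U\le2P+S(Mq)+\ell_1+\ell_2 .
\]
If $U\ge3P$, this gives $\min\{\beta\Delta,U\}\le3(\ell_1+\ell_2+\ell_3)$. Otherwise $U\le3\tau\ell_4$. The stated condition on $N$ means that $S(Mq)\ge2P$, which implies $U\ge3P$.

\emph{Corollary \ref{cor:agg}.} Theorem~\ref{thm:upper} with a large $I$ gives the upper bound. Conversely, $\cE_N\le\varepsilon$ on every instance forces $\ell_1\lesssim\varepsilon$. For small $c_0$, the minimum in $\ell_1$ cannot be attained by $G^2$ or $\Lambda^2$. So $A\lesssim\varepsilon$ or $(A\lambda)^{2/3}\lesssim\varepsilon$. Together with $R\ge1$, this proves \eqref{eq:R}.

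For FL schemes, take the instance of Appendix F with $G=\lambda=\infty$, so that $\ell_1=\min\{A,\Lambda^2\}$. Declare all of its variables to be server-side, and add a dummy client-side coordinate. The new instance has $\lambda=G=0$. An FL scheme shares nothing between aggregations, so the invariant of Appendix F still holds for the vectors available to each UAV. Hence $A\lesssim\varepsilon$.

\emph{Corollary \ref{cor:delay}.} By Appendix D, the synchronous mode with
\[
R=\lceil CK_\varepsilon\rceil,\qquad I=\Big\lceil\tau+\frac{\nu^2}{Mq\varepsilon}\Big\rceil
\]
is feasible and has delay $O(D_{\rm syn})$. If $\lambda>\sqrt\varepsilon$, then $D_{\rm syn}\le D_{\rm anc}$. Otherwise Theorem~\ref{thm:upper} shows that
\[
R=\Big\lceil C\Big(1+\frac{K_\varepsilon\lambda}{\sqrt\varepsilon}\Big)\Big\rceil,\qquad
I=\Big\lceil\frac{CK_\varepsilon}{R}\Big(\tau+\frac{\nu^2}{q\varepsilon}\Big)\Big\rceil
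\]
is feasible. Its delay is $O(D_{\rm anc})$, since $R\lesssim K_\varepsilon$.

Conversely, a feasible scheme has $\ell_i\le C\varepsilon$ for all $i$. The bounds $\ell_3$ and $\ell_4$, with the hypothesis on $\tau$, give $N\gtrsim K_\varepsilon(\tau+\nu^2/(Mq\varepsilon))$. If $A\le C\varepsilon$, then $R\gtrsim K_\varepsilon$, and the delay is at least $cD_{\rm syn}$.

Otherwise $\ell_1$ gives $R\gtrsim1+K_\varepsilon\lambda/\sqrt\varepsilon$, and $\ell_2$ gives $S(q)\lesssim\varepsilon$ or $\nu^2/(q\varepsilon)\lesssim\tau$. In both cases $N\gtrsim K_\varepsilon\nu^2/(q\varepsilon)$, so the delay is at least $cD_{\rm anc}$.

\begin{thebibliography}{18}
\bibitem{thapa} C. Thapa, P. C. M. Arachchige, S. Camtepe, and L. Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.
\bibitem{hou} X. Hou, X. Wang, J. Wang, Z. Zhang, J. Du, J. Wang, and Y. Ren, ``Split federated learning for low-altitude wireless networks: Joint sensing, communication, computation, and control co-design,'' arXiv:2504.01443, 2025.
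\bibitem{lin} Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, ``AdaptSFL: Adaptive split federated learning in resource-constrained edge networks,'' arXiv:2403.13101, 2024.
\bibitem{wei} W. Wei, Z. Lin, X. Liu, H. Du, D. Niyato, and X. Chen, ``Optimizing split federated learning with unstable client participation,'' arXiv:2509.17398, 2025.
\bibitem{zhao} Z. Zhao, Y. Ma, T. Li, and X. Chen, ``Online model splitting and layer migration for split federated learning in wireless networks,'' arXiv:2612.27874, 2026.
\bibitem{han} P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, ``Convergence analysis of split federated learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
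\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{woodworth} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{Proc. COLT}, 2021.
\bibitem{tyurin24} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{fradin} A. Fradin, P. Richt\'arik, and A. Tyurin, ``Local SGD and federated averaging through the lens of time complexity,'' arXiv:2509.23207, 2025.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.
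\bibitem{tyurin23} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\end{thebibliography}
\end{document}
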